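# Approximate Exchangeability Is Enough: Parallelizing Guided Diffusion Models via Robust Autospeculation

Claude

*Autonomous unpublished manuscript*

## Abstract

Autospeculation parallelizes diffusion models by using the exchangeability of their increments. That symmetry belongs to the ideal process, and guidance, fine-tuning and network error can all break it. We determine what breaking it costs. Let $\kappa$ be the KL divergence from the law of a sequential sampler to the nearest exchangeable law. We show that every sampler can be simulated exactly in $O(\sqrt D+\kappa)$ expected parallel rounds, where the information scale $D$ is $O(d)$ for a normalized $d$-dimensional diffusion. No draft model is needed. Over general samplers, both terms are optimal up to logarithmic factors. As the main application, a finely discretized DDPM for bounded data, with classifier-free guidance of weight $w$ on a prompt $c$, can be sampled exactly in $\widetilde O(\sqrt d)+O(w\log(1/\mathbb P(c)))$ rounds. This needs no smoothness assumption, and an analogous bound holds for guided masked diffusion. The extra cost of guidance is thus additive, and is governed by the information in the prompt.

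## 1 Introduction

A Denoising Diffusion Probabilistic Model (DDPM) generates a sample through $K$ network evaluations, each waiting for the one before. Hu, Das, Sadigh and Anari (2025) observed that, in suitable coordinates, the increments of the ideal process are exchangeable. The model's prediction for the next increment is then also a prediction for all later ones, so the model can draft for itself. Their Autospeculative Decoding (ASD) takes $O(K^{2/3})$ rounds in the regime $K\asymp d$. Anari et al. (2025) improved this to $\widetilde O(\sqrt d)$.

Both speedup proofs need the drift to be the posterior mean of a single distribution, or to be very close to one. Deployed samplers are usually not of this form. Text-to-image systems use classifier-free guidance (Ho & Salimans, 2022), which extrapolates between two posterior means. Other models are fine-tuned against a reward under a KL penalty (Fan et al., 2023). These changes are meant to alter the output, and they can move its law to total variation distance nearly one. A coupling with the ideal process therefore gives no runtime bound.

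We show that parallelism degrades gradually as the symmetry is lost: each nat of non-exchangeability costs a constant number of rounds. Our contributions are the following.

**Stability of Hidden Exchangeability:** If a sampler is within KL divergence $\kappa$ of any exchangeable law, its predictions agree on long windows with exact martingales, up to total squared Hellinger error $4\kappa$ (Theorem 1).

**An Optimal Round Bound for All Sequential Samplers:** We give an exact algorithm, *Robust Autospeculation*, that takes $O(\sqrt D+\kappa)$ expected rounds (Theorem 4). It uses only next-step predictions and does not need to know $\kappa$. Theorem 7 matches both terms up to logarithms.

**Guided and Fine-Tuned Models:** Guidance of weight $w$ adds only $O(w\log(1/\mathbb P(c)))$ rounds, for Gaussian and for masked diffusion (Corollary 6). To our knowledge, these are the first parallel speedup guarantees for guided diffusion without smoothness assumptions.

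### 1.1 Notation

We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Logarithms are natural unless marked otherwise. The symbols $O$, $\Omega$ and $\lesssim$ hide universal constants.

A *$K$-step sampler* on a Polish space draws $X_i\sim p_i(\cdot\mid X_{<i})$ for $i=1,\dots,K$. Its kernels are defined on every prefix. We write $P$ for the law of $X_{1:K}$, write $p_i$ for the random measure $p_i(\cdot\mid X_{<i})$, and set $\mathbb E_i=\mathbb E[\,\cdot\mid X_{<i}]$.

A *model call* takes any prefix and returns the next-step distribution. A *round* is a batch of simultaneous calls. An algorithm is *exact* if its output has law $P$.

## 2 Related Work

Autospeculation adapts speculative decoding (Leviathan et al., 2023). It was analyzed for any-order autoregressive models by Anari, Gao and Rubinstein (2024), and proposed for diffusions by Hu et al. (2025) and De Bortoli et al. (2025). The closest earlier result is by Anari et al. (2025). They obtain $\widetilde O(\sqrt d)$ rounds for bounded data in $\mathbb R^d$, and $O(\sqrt{n\log q}\,\log^3 n)$ rounds on $[q]^n$, from exact or very accurate denoisers. The square-root rate in the exchangeable case is theirs. Our contribution is the dependence on $\kappa$, for arbitrary samplers. Guarantees for Picard iteration, such as those of Gupta et al. (2024), depend on the Lipschitz constant of the score.

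Several of our tools have known antecedents.

- Predictions of an exactly exchangeable sequence form a martingale (see Berti et al., 2004). Telescoping its entropy is the argument behind the pinning lemma (Raghavendra & Tan, 2012).
- Joint verification of a block appears in Sun et al. (2025), Anari et al. (2025) and Soen et al. (2026). The last of these also studies drafts that reuse an earlier model call.
- Cutting a process into pieces of constant divergence, and rejection sampling each piece, follows an idea from protocol compression (Barak et al., 2010).
- Controlling likelihood ratios by accumulated Hellinger distances is classical (Jacod & Shiryaev, 2003).

Li and Jiao (2025) and Jiao, Chen and Li (2025) analyze guidance for general data by following the classifier probability along the trajectory. Theorem 2 uses a related comparison of the conditional and unconditional processes, applied directly to the discretized chain.

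Polynomial round lower bounds are known for counting oracles (Anari, Gao & Rubinstein, 2024) and for approximate scores. For the latter, Kou and Wang (2026) prove $\widetilde\Omega(d^{1/3})$ for near-isotropic targets. Our lower bounds share their method of exposing one hidden object per round. We combine it with Shamir's (1979) secret sharing and with pointer chasing.

## 3 Approximate Exchangeability in Diffusion Models

We use the Stochastic Localization (SL) coordinates of a DDPM (Montanari, 2023; Hu et al., 2025). For a distribution $\mu$ on $\mathbb R^d$, let
$$Y_t=t\Theta+W_t,\qquad m_\mu(t,y)=\mathbb E[\Theta\mid Y_t=y],$$
where $\Theta\sim\mu$ and $W$ is an independent Brownian motion. Fix times $0=t_0<\dots<t_K=T$ with steps $\eta_i=t_i-t_{i-1}$. Let $Q_\mu$ be the law of the increments of $Y$ on this grid. For equal steps the increments are i.i.d. given $\Theta$, so $Q_\mu$ is exchangeable.

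A *Gaussian sampler* starts from $y_0=0$ and draws
$$X_i=y_i-y_{i-1}\sim\mathcal N(\eta_ig_i,\eta_i\mathbf I),\tag{1}$$
where the drift $g_i$ is any measurable function of $X_{<i}$. The ideal Euler scheme has $g_i=m_\mu(t_{i-1},y_{i-1})$.

### 3.1 The Exchangeability Defect

**Definition.** The *exchangeability defect* of a sampler is
$$\kappa(P)=\inf\{\mathsf{KL}(P\|Q):Q\text{ is invariant under permutations of the }K\text{ steps}\}.$$
The sampler has *information scale* $D\ge1$ if some fixed distribution $\rho$ satisfies $\mathbb E\,\mathsf{KL}(p_i\|\rho)\le D/K$ for all $i$.

On an alphabet of size $q$, any $D\ge K\log q$ is valid. For a Gaussian sampler with equal steps and $\operatorname{Tr}\operatorname{Cov}(g_i)\le\beta d$, any $D\ge T\beta d/2$ is valid. Taking $Q=\rho^{\otimes K}$ shows that $\kappa(P)\le D$ always holds.

**Theorem 1 (Stability of Hidden Exchangeability).** For every sampler there are numbers $\kappa_i\ge0$ with $\sum_i\kappa_i\le\kappa(P)$ and the following property. Let $\mathcal W=\{a+1,\dots,b\}$ satisfy $4|\mathcal W|\le K-b$. Then the measure-valued martingale
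$$v_i=\frac1{K-b}\sum_{k>b}\mathbb E_i\,p_k,\qquad i\in\mathcal W,$$
satisfies
$$\sum_{i\in\mathcal W}\mathbb E H^2(p_i,v_i)\le4\sum_{i\in\mathcal W}\kappa_i.$$

Here $v_i$ is a martingale under $P$ itself. This matters because $P$ may live on an event of probability $e^{-\kappa}$ under the exchangeable law, and expectation bounds under that law say little about such an event. The algorithm never computes $v_i$.

### 3.2 Guidance Has Small Defect

Let $\mu_c$ be the data distribution conditioned on a prompt $c$. By Bayes' rule,
$$\mu_c\le e^J\mu,\qquad J=\log(1/\mathbb P(c)).\tag{2}$$
We use no other property of $\mu_c$. Write $m_i^c$ and $m_i$ for the denoisers of $\mu_c$ and $\mu$ at $(t_{i-1},y_{i-1})$. A *guided Gaussian sampler* has drift
$$g_i=m_i^c+G_i(m_i^c-m_i)+e_i,\qquad 0\preceq G_i\preceq w\mathbf I.\tag{3}$$
The symmetric matrix $G_i$ and the vector $e_i$ may depend on the past.

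Classifier-free guidance is the case $G_i=w\mathbf I$. The general form also covers guidance intervals, adaptive weights and per-pixel weights. The term $e_i$ represents network error or fine-tuning, and we measure it by $\mathcal E=\sum_i\eta_i\mathbb E_P|e_i|^2$.

A *guided masked sampler* on $[q]^n$ has $K=n$ steps. Each step picks a uniformly random masked position. It then draws a token with probabilities proportional to $(\pi^c)^{1+w}\pi^{-w}$, where $\pi^c$ and $\pi$ are the marginals of $\mu_c$ and $\mu$ at that position given the revealed tokens. The step $X_i$ is the pair (position, token).

**Theorem 2 (Defect of Guidance).** Assume (2) and $w\ge0$.

(a) Suppose $\mu$ is supported in a ball of radius $R$ and $\eta_i\le1/(640(1+w)^2R^2)$ for all $i$. Then the sampler (3) satisfies
$$\mathsf{KL}(P\|Q_{\mu_c})\le\frac{9w^2}{1+w}J+36(1+w)^2\mathcal E+4.$$

(b) The guided masked sampler has $\kappa(P)\le wJ$.

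Theorems 1 and 2 are proved in Appendix B.

## 4 Robust Autospeculation

ASD needs two changes before it can use Theorem 1.

First, ASD drafts from the most recent prediction. Theorem 1 controls predictions only on average, and the most recent one may be an outlier. We draft from a *uniformly random* prediction in the previous block.

Second, verifying one step at a time costs a sum of total variation distances. If an error of $\kappa$ nats is spread evenly over $K$ steps, this sum can be of order $\sqrt{K\kappa}$. Our verifier costs a sum of *squared Hellinger* distances.

A *plan* divides the steps into consecutive blocks and assigns a draft distribution $q_i$ to each step. The drafts of a block may depend on the steps before that block, and on independent randomness drawn in advance.

Suppose $x_{1:a}$ has been committed and the current block ends at $b>a$. Along any continuation, define
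$$A_j=\{x:p_j(x)>2q_j(x)\},\qquad\alpha_j=p_j(A_j),\qquad M_j=\prod_{i=a+1}^j\frac{p_i(x_i)}{q_i(x_i)},$$
with $M_a=1$ and densities taken with respect to $p_j+q_j$. Let $\sigma$ be the first $j>a$ at which
$$x_j\in A_j,\quad\text{or}\quad\sum_{i=a+1}^j\alpha_i>1,\quad\text{or}\quad M_j>2,\quad\text{or}\quad j=b.\tag{4}$$

> **Algorithm 1: Robust Autospeculation**
>
> For each block of the plan, repeat the following *trial* until the block is complete.
>
> 1. Draw $\hat x_j\sim q_j$ independently for $a<j\le b$.
> 2. In one round, obtain all $p_j$ along this draft. Compute its stopping index $\sigma$.
> 3. For each $a<j\le\sigma$, form the candidate $(\hat x_{a+1:j-1},z_j)$ with $z_j\sim p_j(\cdot\mid A_j)$. Give it weight $M_{j-1}\alpha_j$, omitting it if this is zero.
> 4. If $\hat x_\sigma\notin A_\sigma$, also form the candidate $\hat x_{a+1:\sigma}$, with weight $M_\sigma$.
> 5. Select at most one candidate, each with probability one eighth of its weight. Commit the selected candidate, if there is one, and update $a$.

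The weights in line 3 sum to at most $4$, and the weight in line 4 is at most $4$. So line 5 is well defined.

> **Algorithm 2: The plan for information scale $D$**
>
> Put $C=D/K$, and obtain $p_1$ with one call. Let $n$ denote the number of steps not yet assigned.
>
> 1. While $n\ge\max(5,1/C)$, take the next $\lfloor n/5\rfloor$ steps as a window $\mathcal W$.
> 2. Divide each window into blocks of length $\lceil\sqrt{|\mathcal W|/C}\,\rceil$. The last block may be shorter.
> 3. In the first block of a window, draft from $p_1$. In each later block, draft from $p_U$, where $U$ is a uniform index in the preceding block.
> 4. Put the steps left after the last window into one block, with draft $p_1$.

The predictions along the committed path are obtained during verification, so drafting needs no further calls. For Gaussian samplers, $A_j$ is a half-space or is empty. A trial then requires only prefix sums, Gaussian sampling and one-dimensional truncated Gaussians.

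To allow at most $\theta$ calls per round, we cut longer blocks into pieces of length at most $\theta$ and keep their drafts. This adds at most $K/\theta$ blocks.

## 5 Theoretical Guarantees

The upper bounds are proved in Appendix C.

**Theorem 3 (Correctness and Cost of Algorithm 1).** For every sampler and every plan with $B$ blocks, Algorithm 1 is exact. Its expected number of rounds is at most
$$8\Big(B+150\sum_{i=1}^K\mathbb E H^2(p_i,q_i)\Big),$$
where the expectation is over $X\sim P$ and the randomness of the plan.

**Theorem 4 (Adaptive Complexity of Any Sampler).** Let $P$ be any $K$-step sampler with information scale $D$, and let $\theta\ge1$ be an integer. Algorithms 1 and 2 sample $P$ exactly, with at most $\theta$ calls per round, in
$$O\big(K/\theta+\sqrt D+\kappa(P)\big)$$
expected rounds.

The speedup is therefore linear in the batch size until $\theta$ reaches $K/(\sqrt D+\kappa)$.

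For Gaussian samplers, a second plan handles unequal steps and needs no moment assumption. The defect is now measured against the nearest SL process.

**Theorem 5 (Arbitrary Noise Schedules).** Let $P$ be any Gaussian sampler on $\mathbb R^d$. Put $\kappa^*=\inf_\mu\mathsf{KL}(P\|Q_\mu)$ and $\Lambda=1+\log(T/t_1)$. There is a plan, requiring knowledge only of $d$, $\theta$ and the grid, with which Algorithm 1 uses at most $\theta$ calls per round and takes
$$O\big(K/\theta+\sqrt d\,\Lambda+(1+\Lambda/\sqrt d)\,\kappa^*\big)$$
expected rounds.

Applying Theorem 2(a) to Theorem 5, and Theorem 2(b) to Theorem 4, gives the main application.

**Corollary 6 (Guided Diffusion).**

(a) Under the assumptions of Theorem 2(a), and if $\Lambda\le\sqrt d$, the guided Gaussian sampler can be simulated exactly in
$$O\Big(\frac K\theta+\sqrt d\,\Lambda+\frac{w^2}{1+w}\log\frac1{\mathbb P(c)}+(1+w)^2\mathcal E\Big)$$
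expected rounds.

(b) The guided masked sampler can be simulated exactly in
$$O\Big(\frac n\theta+\sqrt{n\log(nq)}+w\log\frac1{\mathbb P(c)}\Big)$$
expected rounds.

**The Cost of a Prompt:** Consider data in $[-1,1]^d$ with $T$ and $w$ constant, $\mathcal E=0$, and $K\asymp d$ equal steps. The guided chain keeps a $\widetilde\Omega(\sqrt K)$ speedup for every prompt of probability at least $e^{-\sqrt d}$. It keeps a polynomial speedup down to probability $\exp(-d^{1-\epsilon})$. Averaged over prompts, the guidance term is at most $w$ times the entropy of the prompt. For 1000 equally likely classes this entropy is below 7 nats, at any image resolution.

**The Cost of Fine-Tuning:** When $w=0$, the quantity $\mathcal E/2$ is the KL divergence from the modified chain to the ideal Euler chain. This is the usual fine-tuning penalty when that chain is the reference. The penalty therefore also bounds the added rounds.

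**Comparison to Prior Works:** Take $w=\mathcal E=0$ and equal steps in Theorem 2(a). Then $\kappa(P)\le4$, and Theorem 4 gives $O(1+R\sqrt T)$ rounds. In the normalization above this is $O(\sqrt K)$, compared with $O(K^{2/3})$ in Hu et al. (2025) and $\widetilde O(\sqrt K)$ in Anari et al. (2025). Neither earlier bound covers $w>0$.

Finally, neither $\sqrt D$ nor $\kappa$ can be improved in Theorem 4 by more than logarithmic factors. The proof is in Appendix D.

**Theorem 7 (Lower Bounds).** Let $D\ge1$ and $0\le\kappa\le D$. Suppose an algorithm uses at most $r$ rounds and $N\ge2$ calls. Suppose also that it achieves total variation error at most $1/2$ for every $K$-step sampler with information scale $D$ and defect at most $\kappa$. Then
$$r+1=\Omega\left(\frac{\min\{K,\sqrt D\}}{\sqrt{\log(NK)}}+\frac{\min\{K,\kappa\}}{\log^2(NK)}\right).$$
The second term holds already for Gaussian samplers with a drift of the form $g(t,y)$, even if only the endpoint $y_K$ is required.

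Stopping Algorithm 1 after a constant multiple of its expected runtime gives a worst-case round bound with small constant error. Hence, for $N=K^A$ with any fixed $A\ge2$, the minimax number of rounds is
$$\widetilde\Theta\big(\min\{K,\ \sqrt D+\kappa\}\big).$$

## 6 Conclusion and Future Work

Hidden exchangeability remains useful far from the ideal process. The worst-case cost of violating it is additive and linear in the KL defect, and guidance has a defect controlled by the prompt.

The results have some limits. Theorem 2(a) assumes bounded data and uniformly small steps, and it measures network error on the sampler's own trajectories. Theorem 7 concerns general samplers: its $\sqrt D$ instances are discrete, and its $\kappa$ instances are not built from classifier-free guidance. We have not optimized constants or run experiments. Measuring the defect of trained networks, and reducing it during training, are natural next steps.

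## A Mathematical Preliminaries

We use the chain rule for KL and the following standard facts.

**(F1)** $H$ is a metric and $H^2\le\min(2,\mathsf{KL})$. Both $H^2$ and $\mathsf{KL}$ are jointly convex.

**(F2)** (Donsker–Varadhan) For $f\ge0$, we have $\mathbb E_Pf\le\mathsf{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F3)** A random probability measure $\nu$ with mean $\bar\nu$ satisfies
$$\mathbb E\,\mathsf{KL}(\nu\|\rho)=\mathbb E\,\mathsf{KL}(\nu\|\bar\nu)+\mathsf{KL}(\bar\nu\|\rho).$$

**(F4)** For Gaussians,
$$H^2\big(\mathcal N(\eta g,\eta\mathbf I),\mathcal N(\eta g',\eta\mathbf I)\big)\le\frac\eta4|g-g'|^2,\qquad\mathsf{KL}\big(\nu\|\mathcal N(x,\eta\mathbf I)\big)\ge\frac{|\operatorname{mean}(\nu)-x|^2}{2\eta}.$$

**(F5)** Let $\mu$ have bounded support, and write $m(t)=m_\mu(t,Y_t)$. Under SL, $m(t)$ is a martingale. The density of the SL path with respect to Wiener measure on $[0,T]$ is
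$$\int e^{\langle x,Y_T\rangle-T|x|^2/2}\,\mu(dx)=\exp\Big(\int_0^T\langle m(t),dY_t\rangle-\frac12\int_0^T|m(t)|^2dt\Big).$$

Interpolate a Gaussian sampler by $dY_t=g(t)\,dt+dW_t$, where $g(t)=g_i$ on $[t_{i-1},t_i)$. If $g$ is square integrable, (F5) and Girsanov's formula give
$$\mathsf{KL}(P\|Q_\mu)=\frac12\,\mathbb E_P\int_0^T|g(t)-m(t)|^2dt.\tag{5}$$
Both path densities depend only on the grid values. The divergence is therefore the same for paths and for increments, and we use the same symbols for the two kinds of law.

## B Properties of Approximately Exchangeable Samplers

### B.1 Proof of Theorem 1

Let $Z$ be the multiset $\{X_1,\dots,X_K\}$. Let $\nu_i$ be the empirical measure of $X_i,\dots,X_K$, which is a function of $(Z,X_{<i})$. Define
$$u_i=\mathbb E_i\nu_i=\frac1{K-i+1}\sum_{k\ge i}\mathbb E_ip_k,\qquad\kappa_i=\mathbb E\,\mathsf{KL}(p_i\|u_i).$$

Under an exchangeable law $Q$, the sequence is a uniformly random ordering of $Z$. So the $Q$-law of $X_i$ given $(Z,X_{<i})$ is $\nu_i$. Apply the chain rule to $(Z,X_1,\dots,X_K)$ and discard the term for $Z$. Then average over $Z$ using joint convexity:
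$$\mathsf{KL}(P\|Q)\ge\sum_i\mathbb E\,\mathsf{KL}\big(P(X_i\in\cdot\mid Z,X_{<i})\,\|\,\nu_i\big)\ge\sum_i\kappa_i.$$
Taking the infimum over $Q$ gives $\sum_i\kappa_i\le\kappa(P)$.

Now fix $\mathcal W$ and let $S=\sum_{i\in\mathcal W}\mathbb EH^2(p_i,v_i)$, which is finite. For $i\le k\le b$ we have $v_i=\mathbb E_iv_k$. Hence, for $i\in\mathcal W$,
$$u_i=\frac{\sum_{k=i}^b\mathbb E_ip_k+(K-b)v_i}{K-i+1},\qquad v_i=\frac{\sum_{k=i}^b\mathbb E_iv_k+(K-b)v_i}{K-i+1}.$$
Joint convexity gives $\mathbb EH^2(u_i,v_i)\le S/(K-b)$. By the triangle inequality and $H^2\le\mathsf{KL}$,
$$S\le2\sum_{i\in\mathcal W}\kappa_i+\frac{2|\mathcal W|}{K-b}S\le2\sum_{i\in\mathcal W}\kappa_i+\frac S2.$$
Rearranging proves the theorem. ∎

### B.2 Discretization Error under a Change of Measure

We must control the discretization error on guided paths, which may be very unlikely under SL. An exponential moment does this.

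**Lemma 8.** Let $\mu$ be supported in a ball of radius $R$, and suppose $\eta_i\le\eta$ for all $i$. Define
$$S_i=\int_{t_{i-1}}^{t_i}|m(t)-m(t_{i-1})|^2dt,\qquad S=\sum_iS_i.$$
Every path law $P$ satisfies $\mathbb E_PS\le10\eta R^2\big(\mathsf{KL}(P\|Q_\mu)+1\big)$.

*Proof.* Work under $Q_\mu$, and let $\mathcal F_i$ be the history up to time $t_i$. We have $S_i\le4\eta R^2$. By orthogonality of martingale increments,
$$\mathbb E\Big[\sum_{j>i}S_j\,\Big|\,\mathcal F_i\Big]\le\eta\,\mathbb E\big[|m(T)-m(t_i)|^2\mid\mathcal F_i\big]\le\eta R^2.$$
Thus $\mathbb E[\sum_{j\ge i}S_j\mid\mathcal F_i]\le5\eta R^2$.

We now follow the classical energy inequality (Garsia, 1973). In the bound
$$S^k\le k!\sum_{i_1\le\dots\le i_k}S_{i_1}\cdots S_{i_k},$$
sum over the last index conditionally on $\mathcal F_{i_{k-1}}$, and repeat. This gives $\mathbb ES^k\le k!\,(5\eta R^2)^k$. Therefore $\mathbb E\exp(S/(10\eta R^2))\le2$, and (F2) finishes the proof. ∎

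### B.3 Proof of Theorem 2

**Part (a).** We may assume $\mathcal E<\infty$, so all norms below are finite. Let $\|f\|^2=\mathbb E_P\int_0^T|f(t)|^2dt$, and put
$$\gamma=\frac1{1+w},\qquad x^2=2\,\mathsf{KL}(P\|Q_{\mu_c}),\qquad y^2=x^2+2J.$$
By (2), $Q_{\mu_c}\le e^JQ_\mu$, so $2\,\mathsf{KL}(P\|Q_\mu)\le y^2$. Let $m^c(t)$ and $m(t)$ be the two denoisers along the interpolated path. Equation (5) gives
$$\|g-m^c\|=x,\qquad\|g-m\|\le y.$$

Let $\bar m^c$ and $\bar m$ be these denoisers frozen at the start of each step. Put $s=\gamma/8$. The step-size assumption says that $10\eta_iR^2\le s^2$, so Lemma 8 gives
$$\|m^c-\bar m^c\|\le s(x+1),\qquad\|m-\bar m\|\le s(y+1).$$

Write $a=\bar m^c-\bar m$, so that
$$g-\bar m^c=Ga+e,\qquad g-\bar m=(\mathbf I+G)a+e.$$
The eigenvalues of $G(\mathbf I+G)^{-1}$ lie in $[0,1-\gamma]$. Hence $\|Ga\|\le(1-\gamma)\|(\mathbf I+G)a\|$. The triangle inequality now yields
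$$x\le\|Ga\|+\sqrt{\mathcal E}+s(x+1),\qquad\|Ga\|\le(1-\gamma)\big(y+\sqrt{\mathcal E}+s(y+1)\big).$$
Combining these and using $(1+s)/(1-s)\le1+\gamma/2$, we obtain
$$x\le\tau y+z,\qquad\text{where }\ \tau=(1-\gamma)(1+\gamma/2),\quad z=\gamma+3\sqrt{\mathcal E}.$$

Let $\lambda=1-\gamma/2$. Then $\tau^2/\lambda\le\lambda$ and $\tau^2/\lambda\le\frac92(1-\gamma)^2$. By convexity of the square,
$$x^2\le\frac{\tau^2}{\lambda}(x^2+2J)+\frac{z^2}{1-\lambda}\le\lambda x^2+9(1-\gamma)^2J+\frac{2z^2}\gamma.$$
Since $z^2\le2\gamma^2+18\mathcal E$, this rearranges to
$$\frac{x^2}2\le\frac{9(1-\gamma)^2}{\gamma}J+4+\frac{36\mathcal E}{\gamma^2}.$$
Substituting $\gamma=1/(1+w)$ proves (a).

**Part (b).** Let $Q$ reveal a sample of $\mu_c$ in a uniformly random order. This law on (position, token) pairs is exchangeable.

At each step, the guided token law is $\tilde\pi=\pi^c(\pi^c/\pi)^w/Z$ on the support of $\pi^c$. Jensen's inequality gives $Z=\mathbb E_{\pi^c}(\pi/\pi^c)^{-w}\ge1$. Therefore
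$$\mathsf{KL}(\tilde\pi\|\pi^c)\le w\,\mathbb E_{\tilde\pi}\log(\pi^c/\pi).$$
Positions are chosen in the same way under $P$ and $Q$. The ratios $\pi^c/\pi$ of the chosen tokens multiply to $\mu_c(\xi)/\mu(\xi)$, where $\xi$ is the final string. By the chain rule,
$$\mathsf{KL}(P\|Q)\le w\,\mathbb E_P\log\frac{\mu_c(\xi)}{\mu(\xi)}\le wJ.\qquad∎$$

## C Theoretical Guarantees for Robust Autospeculation

### C.1 Proof of Theorem 3

Condition on the randomness of the plan and on the committed prefix $x_{1:a}$.

**Correctness.** Outside $A_i$ we have $p_i\le2q_i$. So, on strings that avoid $A_{a+1},\dots,A_j$,
$$M_j\prod_{i=a+1}^jq_i(dx_i)=\prod_{i=a+1}^jp_i(dx_i).$$
Let $f$ be a bounded measurable function of finite strings, and consider the expectation of weight times $f(\text{candidate})$.

- The candidate with index $j$ in line 3 contributes $\mathbb E_P[f(X_{a+1:j});\ \sigma=j,\ X_j\in A_j]$.
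- The candidate in line 4 contributes $\mathbb E_P[f(X_{a+1:\sigma});\ X_\sigma\notin A_\sigma]$.

These contributions add up to $\mathbb E_Pf(X_{a+1:\sigma})$. Taking $f=1$ shows that a trial succeeds with probability exactly $1/8$. Given success, the committed string has the law of the target process stopped at $\sigma$.

Call this string a *stretch*. Since $\sigma>a$ is a stopping time, concatenating the at most $K$ stretches produces the law $P$. Each stretch takes 8 rounds in expectation, conditionally on the past.

**Number of stretches.** Exactly $B$ stretches end at the end of a block. We bound the probability that a stretch ends earlier. Work under $P$, given the prefix, and put
$$h_j=H^2(p_j,q_j),\qquad\mathcal H=\mathbb E\sum_{a<j\le\sigma}h_j.$$

On $A_j$ we have $(\sqrt{p_j}-\sqrt{q_j})^2\ge p_j/12$, so $\alpha_j\le12h_j$. The first condition in (4) holds at $\sigma$ with probability $\mathbb E\sum_{a<j\le\sigma}\alpha_j\le12\mathcal H$. By Markov's inequality, the same bound applies to the second condition.

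For the third condition, let $r_j=p_j/q_j$ and $\zeta_j=(r_j(X_j)-1)\mathbf 1\{X_j\notin A_j\}$. Since $r_j\le2$ outside $A_j$,
$$\int_{A_j^c}(r_j-1)^2q_j\le(1+\sqrt2)^2h_j\le6h_j.$$
It follows that
$$\mathbb E_j\zeta_j=\int_{A_j^c}(r_j-1)^2q_j+q_j(A_j)-p_j(A_j)\le6h_j,\qquad\mathbb E_j\zeta_j^2\le12h_j.$$
If $M_\sigma>2$ and $X_\sigma\notin A_\sigma$, then $\sum_{a<j\le\sigma}\zeta_j\ge\log M_\sigma>2/3$. In that case
$$\sum_{a<j\le\sigma}6h_j>\frac13\qquad\text{or}\qquad\sum_{a<j\le\sigma}(\zeta_j-\mathbb E_j\zeta_j)>\frac13.$$
The first event has probability at most $18\mathcal H$. The stopped martingale in the second has second moment at most $12\mathcal H$, so that event has probability at most $108\mathcal H$.

Altogether, $\mathbb P(\sigma<b)\le150\mathcal H$. The stretches partition the $K$ steps, so their expected number is at most $B+150\sum_i\mathbb Eh_i$. ∎

### C.2 Proof of Theorem 4

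Call $B+\sum_i\mathbb EH^2(p_i,q_i)$ the *cost* of a plan. By Theorem 3, it suffices to show that Algorithm 2 has cost $O(\sqrt D+\kappa(P))$. The batch limit then adds at most $K/\theta$.

The triangle inequality through $\rho$ gives
$$\mathbb EH^2(p_i,p_1)\le4C.\tag{6}$$
The final block has fewer than $\max(5,1/C)$ steps, so it costs $O(1)$.

Consider a window $\mathcal W$ of length $\ell=\lfloor n/5\rfloor$. At least $4\ell$ steps follow it, so Theorem 1 applies. Also $\ell\ge n/10$, so $\ell C\ge1/10$. We claim that the window costs
$$O\Big(\sqrt{\ell C}+\sum_{i\in\mathcal W}\kappa_i\Big).\tag{7}$$

If $\ell\le C$, the cost is at most $3\ell\le3\sqrt{\ell C}$. Otherwise the block length $m$ is at most $2\sqrt{\ell/C}$. There are at most $\sqrt{\ell C}+1$ blocks, and by (6) the Hellinger terms of the first block sum to at most $4mC$.

For a step $i$ in a later block,
$$H^2(p_i,p_U)\le3H^2(p_i,v_i)+3H^2(v_i,v_U)+3H^2(v_U,p_U).\tag{8}$$
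The index $U$ is independent of $X$. It is uniform on $m$ indices and is used for at most $m$ steps. By Theorem 1, the first and third terms of (8) therefore contribute at most $24\sum_{i\in\mathcal W}\kappa_i$ in total expectation.

For the middle term, let $\psi(i)=\mathbb E\,\mathsf{KL}(v_i\|\rho)$. Convexity gives $0\le\psi\le C$. For $j<i$, the martingale property and (F3) give
$$\mathbb EH^2(v_i,v_j)\le\mathbb E\,\mathsf{KL}(v_i\|v_j)=\psi(i)-\psi(j).$$
So each block contributes at most $3m$ times the increase of $\psi$ across that block and its predecessor. These ranges cover each increment of $\psi$ at most twice, so the total is at most $6mC$. Since $mC\le2\sqrt{\ell C}$, this proves (7).

Each window shrinks $n$ to at most $9n/10$. Hence $\sum_{\mathcal W}\sqrt{|\mathcal W|C}\lesssim\sqrt{KC}=\sqrt D$. The windows are disjoint, so their $\kappa_i$ sum to at most $\kappa(P)$. ∎

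### C.3 Proof of Theorem 5

**The plan.** Put $\delta=d^{-1/2}$ and $s_k=t_1(1+\delta)^k$ for $k\ge-1$. Step 1 is sampled directly. For each $k\ge0$ with $s_k<T$, block $k$ consists of the steps that start in $[s_k,s_{k+1})$. There are $B\lesssim\Lambda/\delta$ such indices, and empty blocks are skipped.

Draw $U_k$ uniformly from $[s_{k-1},s_k)$. In block $k$, use the drafts $q_i=\mathcal N(\eta_ig(U_k),\eta_i\mathbf I)$. The drift $g(U_k)$ belongs to a step that starts before $s_k$, so it is already known.

**A nearby martingale.** Fix any $\mu$ with $\kappa:=\mathsf{KL}(P\|Q_\mu)<\infty$. Draw $X\sim P$, and then draw $\Theta$ from the SL posterior given $X$. The resulting law of $(\Theta,X)$ has divergence exactly $\kappa$ from the joint SL law.

Under the SL law, $(y_i-t_i\Theta)/\sqrt{t_i}$ is standard Gaussian. Applying (F2) to one quarter of its squared norm gives
$$\mathbb E|y_i-t_i\Theta|^2\le t_i(4\kappa+2d).\tag{9}$$
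Since $y_1$ is Gaussian, $\Theta$ is square integrable. Define $v(t)=\mathbb E_i\Theta$ for $t\in[t_{i-1},t_i)$.

The chain rule, starting with $\Theta$, shows that
$$\sum_i\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(X_i\mid\Theta,X_{<i})\,\|\,\mathcal N(\eta_i\Theta,\eta_i\mathbf I)\big)\le\kappa.$$
Apply (F4), and then Jensen's inequality given $X_{<i}$. This yields
$$\int_0^T\mathbb E|g(t)-v(t)|^2dt\le2\kappa.\tag{10}$$

Let $\varphi(t)=\mathbb E|\Theta-v(t)|^2$ for $t<T$, and let $\varphi(t)=0$ for $t\ge T$. This function is nonincreasing, and $\mathbb E|v(t)-v(s)|^2=\varphi(s)-\varphi(t)$ for $s\le t<T$.

For $t\in[t_{i-1},t_i)$, compare $v(t)$ with the estimator $(y_{i-1}+\eta_ig_i)/t_i$, which is also a function of $X_{<i}$. By (9), for $t>0$,
$$\varphi(t)\le\frac{2t_i(4\kappa+2d)+2\eta_id}{t_i^2}\le\frac{8(d+\kappa)}t.\tag{11}$$

**The cost.** All steps of block $k$, except possibly the last, lie inside $[s_k,s_{k+1})$. By (F1) and (F4), the Hellinger terms of this block sum to at most
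$$2+\frac14\int_{s_k}^{\min(s_{k+1},T)}|g(t)-g(U_k)|^2dt.$$
Split $g(t)-g(U_k)$ through $v(t)$ and $v(U_k)$, as in (8). Adjacent intervals $[s_k,s_{k+1})$ differ in length by a factor of at most 2. So (10) bounds the two outer terms by $O(\kappa)$ in total.

The middle terms sum to at most a constant times
$$\sum_{k=0}^{B-1}\delta s_k\big(\varphi(s_{k-1})-\varphi(s_{k+1})\big)\le\delta\Big(s_0\varphi(s_{-1})+s_1\varphi(s_0)+\sum_{k=1}^{B-1}(s_{k+1}-s_{k-1})\varphi(s_k)\Big).$$
Since $s_{k+1}-s_{k-1}\le2\delta s_k$, inequality (11) bounds this by
$$8\delta(d+\kappa)(4+2\delta B)\lesssim\delta(d+\kappa)\Lambda.$$

The total cost is $O(\Lambda/\delta+\kappa+\delta(d+\kappa)\Lambda)$. The plan does not depend on $\mu$, so we may replace $\kappa$ by $\kappa^*$. Theorem 3 and the batch limit complete the proof. ∎

## D Proof of Theorem 7

We prove the two terms separately. Each construction has a depth parameter $L$ and forces $r\ge L-1$. We may assume $L\ge9$, since otherwise the corresponding bound is trivial.

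### D.1 The Term $\sqrt D$

Let $\mathbb F$ be a finite field with $100(N+K^2)\le|\mathbb F|<200(N+K^2)$, and put
$$L=\Big\lfloor\min\Big\{K/4,\ \sqrt{D/(4\log|\mathbb F|)}\Big\}\Big\rfloor.$$

**The instance.** An instance is specified by functions $\phi_1,\dots,\phi_L:\mathbb F\to\mathbb F$. To generate a sample, first draw independent uniform polynomials $f_k$ of degree less than $k$, for $k\le L$. Given these, the steps are i.i.d. Each step is a blank symbol with probability $1-4L/K$. Otherwise it is
$$\big(z,\ f_1(z)+\phi_1(z),\ \dots,\ f_L(z)+\phi_L(z)\big)$$
for a uniform point $z\in\mathbb F$. This law is exchangeable.

Let $\rho$ have the same blank probability and otherwise be uniform on $\mathbb F^{L+1}$. Call a prefix *feasible* if it has positive probability. The model returns the true conditional law on feasible prefixes and $\rho$ on all others. Then
$$\mathsf{KL}(p_i\|\rho)\le\frac{4L}K\cdot L\log|\mathbb F|\le\frac DK.$$

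**Hardness.** Choose the $\phi_k$ independently and uniformly. Polynomial interpolation gives two facts.

1. If a prefix contains at most $j$ distinct points $z$, the answer depends only on $\phi_1,\dots,\phi_j$. Indeed, for $k>j$, the values of $f_k$ at any $j+1$ distinct points are independent and uniform.
2. Let $j\le L$. A prefix that is chosen independently of $\phi_j$ and contains more than $j$ distinct points is feasible with probability at most $1/|\mathbb F|$. Indeed, $j+1$ independent uniform values must fit a polynomial of degree less than $j$.

Suppose $r\le L-2$. Consider a modified execution that, in round $j$, returns $\rho$ on every prefix with more than $j$ distinct points. By fact 1, its queries in round $j$ are independent of $\phi_j$. By fact 2, it differs from the real execution with probability at most $N/|\mathbb F|$.

Let $E$ be the event that the output is feasible and contains at least $L$ distinct points. The modified output is independent of $\phi_{r+1}$, so it satisfies $E$ with probability at most $1/|\mathbb F|$. Hence there is an instance on which the real output satisfies $E$ with probability at most $0.01$.

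On the other hand, Chebyshev's inequality shows that a true sample has fewer than $L$ nonblank steps with probability at most $4/(9L)$. Its first $L$ points contain a repeat with probability at most $L^2/|\mathbb F|$. So a true sample satisfies $E$ with probability at least $0.94$. The total variation error exceeds $1/2$, a contradiction.

### D.2 The Term $\kappa$

Replace $\kappa$ by $\min(\kappa,K)$, and take $\eta_i=1/K$. Set
$$n=\lceil\log_2(100(N+1))\rceil,\qquad\Gamma=\log(400nK),\qquad L=\Big\lfloor\frac\kappa{648\,n\Gamma}\Big\rfloor,$$
$$m=\lfloor K/L\rfloor,\qquad\lambda=2K/m\le4L,\qquad\ell^2=18\Gamma/\lambda.$$
Divide the steps into $L$ phases, each with at least $m\ge2$ steps.

**The instance.** The state consists of two registers in $\mathbb R^n$, numbered 0 and 1. An instance is specified by maps $\pi_2,\dots,\pi_L$ from $\{\pm1\}^n$ to itself. Let $s_1=(1,\dots,1)$ and $s_k=\pi_k(s_{k-1})$.

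In phase 1, both registers have target $\ell s_1$. In phase $k\ge2$, let $s$ be the current sign vector of register $k-1\bmod2$. That register has target $\ell s$, and the other has target $\ell\pi_k(s)$. The drift is $\lambda(\text{target}-\text{position})$, clipped to $[-3\lambda\ell,3\lambda\ell]$ in each coordinate. Thus
$$\tfrac12|g|^2\le9n\lambda^2\ell^2\le648\,nL\Gamma\le\kappa\le D.$$
Comparing with $\rho=\mathcal N(0,\mathbf I/K)$ shows that the sampler has information scale $D$ and defect at most $\kappa$.

**The endpoint reveals $s_L$.** Consider the unclipped linear chain that has the same noise but always uses $s=s_{k-1}$ in phase $k$. Each coordinate of its mean stays in $[-\ell,\ell]$ and approaches its target by a factor $1-2/m$ per step. By the end of phase $k$, the mean of register $k\bmod2$ is coordinatewise within $2\ell e^{-2}<\ell/3$ of $\ell s_k$. It remains so during phase $k+1$.

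Each coordinate of this chain is Gaussian with variance at most $1/\lambda$. By a union bound, all coordinates stay within $\ell/3$ of their means, except with probability $4nKe^{-\Gamma}=0.01$. On this event the signs are the intended ones and no clipping is needed. By induction on the steps, the linear chain then equals the true chain. So register $L\bmod2$ of $y_K$ has sign vector $s_L$ with probability at least $0.99$.

**Finding $s_L$ takes $L-1$ rounds.** Draw $s_2,\dots,s_L$ and maps $\pi'_2,\dots,\pi'_L$ independently and uniformly. Let $\pi_k$ agree with $\pi'_k$, except that $\pi_k(s_{k-1})=s_k$. Each model call depends on at most one entry of one map.

Suppose $r\le L-2$. Consider a modified execution that, in round $j$, uses $\pi'_k$ in place of $\pi_k$ for all $k>j+1$. Its queries in round $j$ are independent of $s_{j+1},\dots,s_L$. It therefore differs from the real execution with probability at most $N2^{-n}$. Its output is independent of $s_L$.

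Hence there is an instance on which the real output has the sign vector $s_L$ with probability at most $(N+1)2^{-n}\le0.01$. Its total variation distance from the law of $y_K$ is then at least $0.98$, a contradiction. Since $n\Gamma\lesssim\log^2(NK)$, the theorem follows. ∎
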